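# How Many Groups Does a Coded Shuffle Need? Tight Bounds for Group-Exchange Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded MapReduce reduces shuffle traffic by mapping each subfile on $r$ out of $K=qr$ servers. Konstantinidis and Ramamoorthy observed that the running time also depends on the number of subfiles and on the number of server groups, each of which needs a communicator. Their single parity-check design lowers the coding gain from $r$ to $r-1$ and uses only $q^{r-1}$ subfiles and $q^{r-1}(q-1)$ groups.

We ask whether this unit of gain could buy more, and what a fraction of it buys. We consider group-exchange protocols, in which every member of a group receives an equally long chunk known to all the other members.

If every subfile is mapped exactly $r$ times and groups have at most $r$ servers, we show that both counts are exactly optimal for gain $r-1$. For equal subfiles and $r\ge 64q$, the subfile count remains optimal without these two assumptions. This proves a conjecture of Fox, Huang and Sudakov on large graphs that decompose into induced matchings. Finally, we construct protocols at $q-2$ intermediate loads for each integer $q\ge3$. For fixed $q$, their numbers of subfiles and groups have the least possible exponent among protocols that map every subfile exactly $r$ times.

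## I. Introduction

The shuffle phase of a MapReduce job can be shortened by repeating map tasks and coding the transmissions. With $K$ servers and $r$-fold repetition, the scheme of [1] divides the uncoded traffic by $r$. It needs $\binom Kr$ subfiles and $\binom K{r+1}$ groups of servers.

Konstantinidis and Ramamoorthy [2], [3] showed that these counts matter in practice. Each group needs an MPI communicator, which takes time to create, and libraries limit their number. Their protocol is built from a single parity-check (SPC) code. For $K=qr$ it has gain $r-1$, with $q^{r-1}$ subfiles and $q^{r-1}(q-1)$ groups. This leads to the question studied here: *how few groups and subfiles suffice when at most one unit of gain is given up?*

The SPC placement first appeared in coded caching [4], [5]. The hypercube scheme of [6] has the same load with $q^r$ subfiles and groups. For placement delivery arrays, the full gain is known to require $\binom Kr$ subfiles [4], [7]. Reference [8] bounds the caching load when the SPC placement is fixed, which does not exclude a smaller placement.

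The closest result we know is due to Fox, Huang and Sudakov [9], and corresponds to $q=2$. If an $n$-vertex graph decomposes into $t$ induced matchings of size $n/4$, they prove $t\le 2\log_2n+2$ for regular graphs and $t\le(6+o(1))\log_2 n$ in general. They conjecture that the first bound holds for all large graphs.

We study protocols built from the group exchange used in both [1] and [2], and obtain three results.

- If all subfiles are mapped exactly $r$ times and groups have at most $r$ servers, the SPC design minimizes both counts at its load. For $r\ge3$, the only optimal placements come from MDS codes of distance two (Theorem 1).
- For equal subfiles, average repetition $r$ and arbitrary group sizes, that load needs at least $q^{r-1}/(e\sqrt r)$ subfiles, and at least $q^{r-1}$ if $r\ge64q$ (Theorem 2). The conjecture of [9] follows.
- If all subfiles are mapped exactly $r$ times and $q$ is a fixed integer, we find the optimal exponent of both counts at $q$ equally spaced loads, running from that of [1] to that of [2] (Theorem 3).

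Our proofs reveal the members of a group in random order, a device familiar from Radhakrishnan's entropy proof of Brégman's theorem [10]. The link between coded multicasting and induced matchings is known; see [11].

Section II defines the model. Section III treats the SPC load and Section IV the intermediate loads. Section V gives consequences and shows that the restriction to group exchanges is necessary. Section VI concludes.

## II. Problem Formulation

There are $K$ servers, each reducing the same number of functions, and $N$ subfiles. Subfile $n$ has relative size $w_n>0$, where $\sum_n w_n=1$, and is mapped by the *server set* $S_n\subseteq[K]$. The computation load is $r=\sum_n w_n|S_n|<K$, and $q=K/r$. The placement is *uniform* if $|S_n|=r$ for all $n$.

We choose units so that a server $u\notin S_n$ needs $w_n$ units of intermediate values from subfile $n$. Logarithms are natural unless a base is shown, and $(s)_j=s(s-1)\cdots(s-j+1)$. We write $A+u$ and $A-u$ for adding and removing an element.

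The basic operation is that of [3, Lemma 2]. Suppose each member of a group $G$ needs a chunk of size $\gamma$ that all other members know. Each chunk is cut into $|G|-1$ parts and each member multicasts one XOR. This delivers all chunks at cost $\gamma|G|/(|G|-1)$.

**Definition 1.** A *plan* consists of a placement and nonnegative numbers $\gamma(G)$ and $f(n,u,G)$, where $G$ ranges over the nonempty subsets of $[K]$. We allow $f(n,u,G)>0$ only if $u\in G\setminus S_n$ and $G-u\subseteq S_n$, and require
$$\sum_G f(n,u,G)=w_n\quad(u\notin S_n),\qquad \sum_n f(n,u,G)=\gamma(G)\quad(u\in G).\tag{1}$$
Its set of groups is $\mathcal G=\{G:\gamma(G)>0\}$. A plan whose groups all have at least two members is a *group-exchange protocol*, or simply a *protocol*. Its communication load is
$$L=\frac1K\sum_{G\in\mathcal G}\gamma(G)\frac{|G|}{|G|-1}.$$

Thus $f(n,u,G)$ is the amount that $u$ receives about subfile $n$ in group $G$. An intermediate value may be split among many groups. A group is counted once, however often it is used.

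For $r>1$ and $0\le\delta\le1$, put
$$L_\delta=\Big(1-\frac rK\Big)\Big(\frac{1-\delta}r+\frac\delta{r-1}\Big).$$
The scheme of [1] is a protocol with load $L_0$.

**Example 1** (the protocol of [2]). Let the servers be the pairs $(i,a)\in[r]\times\mathbb Z_q$. Identify a word $x\in\mathbb Z_q^r$ with the set $\{(i,x_i):i\in[r]\}$. The subfiles are the $q^{r-1}$ words of an SPC code, and the groups are the other $q^{r-1}(q-1)$ words. In group $y$, server $(i,y_i)$ receives its values from the unique codeword that agrees with $y$ outside position $i$. The load is $L_1$.

The same description works for every $q$-ary code of length $r$, size $q^{r-1}$ and minimum distance two. We call these *distance-two MDS codes*; they need not be linear.

## III. Optimality of the Single Parity-Check Design

### A. Primer on random requests

Given a plan, choose $n$ with probability $w_n$ and, independently, a uniform server $u$. Put $S=S_n$. If $u\notin S$, choose $G$ with probability $f(n,u,G)/w_n$. If $u\in S$, put $G=S$. Finally, let
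$$T=G-u\subseteq S,\qquad s=|S|,\qquad g=|G|.$$
We call $(n,u,G)$ the *random request*. By (1), it has the following property.

**Symmetry.** Given $G$, and given whether $u\in S$, the server $u$ is uniform on $G$.

We have $\mathbb E s=r$ and $\Pr[u\in S]=1/q$. For a protocol,
$$L=\Big(1-\frac rK\Big)\,\mathbb E\Big[\frac1{g-1}\,\Big|\,u\notin S\Big].\tag{2}$$
A *$j$-sample* from a set is a uniformly random sequence of $j$ distinct elements of it.

### B. Groups of at most $r$ servers

**Theorem 1.** *Let $r\ge2$. Every protocol with uniform placement, groups of at most $r$ servers and $L\le L_1$ satisfies*
$$|\mathcal G|\ge q^{r-1}(q-1),\qquad N\ge q^{r-1}.$$
*Suppose $r\ge3$ and either bound is attained. Then $q$ is an integer and, after merging subfiles with the same server set, the placement is that of a distance-two MDS code with equal subfiles.*

*Proof.* By (2), every group has exactly $r$ members. Since (1) gives $\sum_G\gamma(G)|G|=K-r$, we have $\sum_G\gamma(G)=q-1$. Define
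$$\alpha(J)=\sum_{n:S_n\supseteq J}w_n,\qquad \beta(J)=\sum_{G\supseteq J}\gamma(G).$$
Let $u\notin J$. Everything that $u$ receives in groups containing $J+u$ comes from subfiles whose server sets contain $J$ but not $u$. Therefore
$$\alpha(J+u)+\beta(J+u)\le\alpha(J).\tag{3}$$

Condition the random request on $u\notin S$. Then $n$ still has law $w$, and $G$ has law $\gamma/(q-1)$. List $T$ in random order, followed by $u$. By symmetry this is a random ordering of $G$. The set $J_j$ of its first $j$ entries satisfies
$$\Pr[J_j=J]=\frac{\beta(J)}{(q-1)\binom rj}\qquad(|J|=j).$$
Since $\sum_{|J|=j}\alpha(J)=\binom rj$, it follows that $\mathbb E[\alpha(J_j)/\beta(J_j)]\le1/(q-1)$.

For $1\le j\le r-1$ we have $\alpha(J_j)>0$. The function $\log(1+1/x)$ is strictly convex and decreasing, so (3) and Jensen's inequality give
$$\mathbb E\log\frac{\alpha(J_{j-1})}{\alpha(J_j)}\ge\mathbb E\log\Big(1+\frac{\beta(J_j)}{\alpha(J_j)}\Big)\ge\log q.\tag{4}$$
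Summing, we get $\mathbb E\log(1/\alpha(T))\ge(r-1)\log q$. Now $w_n\le\alpha(T)$, and $\gamma(G)\le\alpha(T)$ by (3). Hence
$$\log N\ge H(n)\ge(r-1)\log q,\qquad \log|\mathcal G|\ge H(G)\ge(r-1)\log q+\log(q-1).$$

Suppose that $r\ge3$ and one bound is attained. Then (4) holds with equality for every $j$. Consequently, each $J$ with $|J|\le r-1$ satisfies
$$\beta(J)=(q-1)\alpha(J),\qquad \alpha(J)\in\{0,q^{-|J|}\}.\tag{5}$$
Since $\sum_u\alpha(\{u\})=r$, every server has $\alpha(\{u\})=1/q$.

Call two servers *linked* if they map a common subfile. By (5), members of a group are pairwise linked. Also, $\sum_{v\ne u}\alpha(\{u,v\})=(r-1)/q$, so $u$ is linked to exactly $K-q$ servers. Let $B(u)$ consist of the remaining $q$ servers, including $u$.

A server set $S_n$ meets $B(u)$ at most once. This is clear if $u\in S_n$; otherwise $u$ shares a group with $r-1$ members of $S_n$. The $w$-average of $|S_n\cap B(u)|$ is one, so every server set meets $B(u)$ exactly once. In particular, no two members of $B(u)$ are linked, and $B(v)=B(u)$ for all $v\in B(u)$. The servers thus form $r$ parallel classes of size $q$, and server sets and groups are words of length $r$.

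Let $T$ be any $(r-1)$-subset of a server set. By (5), it occurs in the request with positive probability. If the bound on $N$ is attained, then $\alpha(T)=w_n$ for some $S_n\supseteq T$. If the bound on $|\mathcal G|$ is attained, each group containing $T$ has $\gamma(G)=\alpha(T)$. There are then $q-1$ such groups by (5), and none is a server set by (3).

In both cases $T$ lies in exactly one server set, which has total weight $q^{1-r}$. The server sets therefore form a distance-two MDS code. ∎

### C. Arbitrary repetition and arbitrary group sizes

A protocol might hope to do better by mixing large groups with small ones, or by repeating some subfiles more than others. The next theorem allows both, and $r$ need not be an integer.

**Theorem 2.** *Consider a plan with $N$ equal subfiles, $r\ge1$ and $\sum_G\gamma(G)\le q-1$. Then*
$$N\ge\frac{q^{r-1}}{e\sqrt r}.$$
*If $r\ge64q$, then $N\ge q^{r-1}$.*

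Every protocol with $r>1$ and $L\le L_1$ satisfies the hypothesis on $\gamma$. Indeed, apply Jensen's inequality to the concave increasing function $x/(1+x)$ in (2). This gives
$$\sum_G\gamma(G)=(K-r)\,\mathbb E[1/g\mid u\notin S]\le(K-r)/r=q-1.$$

For the proof, let $\theta\in\{0,1\}$. For integers $g\ge1$ and $s\ge g-\theta$, define
$$\psi_\theta(g,s)=\log(s+\theta)+\frac1g\sum_{j=0}^{g-1}\log\frac{(s)_j}{(g)_j}.$$
For the one remaining case, with $0\log0=0$, define
$$\psi_0(g,g-1)=\frac1g\Big(1+\log K+(g-1)\log(g-1)+\log\frac{g!}{g^g}\Big).$$
The following estimates are proved in the Appendix.

**Lemma 1.** *Let $g\ge1$ and $s\ge g-1$ be bounded random integers with $\mathbb Es=r\ge1$ and $\mathbb E[1/g]\le1/r$. Then*
$$\mathbb E\psi_1(g,s)\le\log r+\frac{\log(e\sqrt r)}r.$$
*If $r\ge64$ and $K\le r^2/64$, then also $\mathbb E\psi_0(g,s)\le\log r$.*

*Proof of Theorem 2.* Take the unconditioned random request, and put
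$$p=\mathbb E[1/g]=\frac{\sum_G\gamma(G)+\Pr[S\neq\emptyset]}K\le\frac1r .$$
By Lemma 1, it suffices to prove, for both values of $\theta$, that
$$\frac1r\log(qN)\ge\log K-\mathbb E\psi_\theta(g,s).\tag{6}$$

*A telescoping identity.* Choose $j$ uniformly from $\{0,\dots,g-1\}$. Let $X$ be a $j$-sample from $T$, and put $Y=(X,u)$. Let $\mathcal L$ be the event $j=g-1$, which has probability $p$. Write $P(x)=\Pr[X=x]$, so that $P(\emptyset)=p$.

By symmetry, $X$ and $Y$ are samples from $G$ of lengths $j$ and $j+1$. Hence $\Pr[Y=y,\mathcal L^c]=P(y)$ for nonempty $y$.

Let $z(x)$ count the subfiles whose server set is exactly the set of entries of $x$. For sequences without repetitions define
$$\phi(x)=P(x)+\frac{z(x)}{NK\,|x|!},$$
and put $\phi=0$ otherwise. Then $K\phi(\emptyset)=1+\sum_G\gamma(G)\in[1,q]$, and
$$\mathbb E\log\phi(X)=p\log\phi(\emptyset)+\mathbb E[\mathbf 1_{\mathcal L^c}\log\phi(Y)].\tag{7}$$
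Let $\mathcal A=\mathcal L^c\cup\{u\in S\}$. For nonempty $y$, the second term of $\phi(y)$ equals $\Pr[Y=y,\mathcal L,u\in S]$. Therefore
$$\Pr[Y=y,\mathcal A]=\phi(y).\tag{8}$$

*A reference experiment.* Keep the request, but instead draw $X$ from $S$, with length uniform on $\{0,\dots,s+\theta-1\}$. Discard the outcome if $s+\theta=0$. Let $\rho(x)$ be the probability of obtaining $x$. In this experiment each pair $(x,u)$ has probability $\rho(x)/K$.

In the original experiment, let $\mathcal F$ be the event $j=s+\theta$. It is empty for $\theta=1$. For $\theta=0$ it means that $T=S$ and $\mathcal L$ occurs. In particular, $\mathcal F\subseteq\mathcal A^c\subseteq\mathcal L$. Outside $\mathcal F$, the probability of an outcome $(n,u,G,X)$ divided by its reference probability is
$$\ell=\frac{(s+\theta)(s)_j}{(g)_{j+1}}.$$

*Comparison.* Put $W=\mathbf 1_{\mathcal L}\log(NK\,g!)$. On $\mathcal L\cap\{u\in S\}$ we have $z(Y)\ge1$, and thus $\log\phi(Y)+W\ge0$. So (7) implies
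$$\begin{aligned}p\log\phi(\emptyset)+\mathbb EW\ \ge\ &\mathbb E\Big[\mathbf 1_{\mathcal F^c}\log\frac{\phi(X)}{\rho(X)}\Big]+\mathbb E\Big[\mathbf 1_{\mathcal A}\log\frac{\rho(X)}{\phi(Y)}\Big]\\&+\mathbb E\big[\mathbf 1_{\mathcal A^c\setminus\mathcal F}(\log\rho(X)+W)\big]+\mathbb E\big[\mathbf 1_{\mathcal F}(\log\phi(X)+W)\big].\end{aligned}$$
We bound the four terms in turn, using $\log v\ge1-1/v$ for the first two.

1. Since $\phi\ge P$ and $\sum_x\rho(x)\le1$, the first term is at least $-\Pr[\mathcal F]$.
2. Passing to the reference experiment and using (8) gives
$$\mathbb E\Big[\mathbf 1_{\mathcal A}\frac{K\phi(Y)}{\ell\rho(X)}\Big]\le\sum_{y\ne\emptyset}\phi(y)=\Pr[\mathcal A].$$
Hence the second term is at least $\mathbb E[\mathbf 1_{\mathcal A}\log(K/\ell)]$.
3. On $\mathcal A^c\setminus\mathcal F$, subfile $n$ alone contributes $1/(N\ell\,g!)$ to $\rho(X)$. Hence $\log\rho(X)+W\ge\log(K/\ell)$.
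4. On $\mathcal F$, we have $z(X)\ge1$ and $|X|=g-1$. Hence $\log\phi(X)+W\ge\log g$.

Since $\mathbb EW=p\log(NK)+\mathbb E[(\log g!)/g]$, we obtain
$$p\log\big(NK\phi(\emptyset)\big)\ge\mathbb E\Big[\mathbf 1_{\mathcal F^c}\log\frac K\ell+\mathbf 1_{\mathcal F}(\log g-1)-\frac{\log g!}g\Big].$$
The left side is at most $\frac1r\log(qN)$.

On the right, average over $j$ for fixed $g$ and $s$. If $s\ge g-\theta$, use $\prod_{j<g}(g)_{j+1}=g!\prod_{j<g}(g)_j$. If $\theta=0$ and $s=g-1$, use $\ell=(g-1)/g$ for $j<g-1$. In both cases the average is $\log K-\psi_\theta(g,s)$. This proves (6). ∎

## IV. Protocols Between Gain $r-1$ and Gain $r$

### A. From clusters to protocol specification

Dividing the file between the schemes of [1] and [2] gives load $L_\delta$. For every $\delta<1$, however, it still uses at least $\binom Kr$ subfiles. The following protocol does better. The general idea of clustering users and keeping only some types of subsets also appears in [12].

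Let $r\ge2$, and let $b<q$ be a positive integer dividing $K$. Divide the servers into $K/b$ clusters of size $b$. Call a set *scattered* if it has at most one server in each cluster.

1. Create one subfile for each scattered $r$-set, all of equal size. Thus $N=b^r\binom{K/b}r$.
2. In each scattered $(r+1)$-set $G$, let each member $u$ receive its values from the subfile $G-u$.
3. If $b>1$, then in each scattered $r$-set $G$, let each member $u$ receive its values from the $b-1$ subfiles $G-u+v$, where $v\ne u$ lies in the cluster of $u$.

Within each group, the chunks have equal size and are known to the other members. A request $u\notin S$ is served exactly once: in step 2 if $S$ misses the cluster of $u$, and in step 3 otherwise. The second case covers a fraction
$$\delta=\frac{r(b-1)}{K-r}=\frac{b-1}{q-1}$$
of the requests. By (2), the load is $L_\delta$. The number of groups is at most $N\big(1+\frac{K-br}{r+1}\big)\le qN$.

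### B. Proof that the exponent is optimal

For $1\le b\le q$, define
$$\Phi(q,b)=\int_0^1\log\frac{q-bt}{1-t}\,dt=\frac{q\log q-(q-b)\log(q-b)}b.$$

**Theorem 3.** *Fix $q>1$ and $\delta\in[0,1]$, and put $b=1+(q-1)\delta$. As $r\to\infty$ with $K=qr$, every protocol with uniform placement and $L\le L_\delta$ satisfies*
$$\min\{N,|\mathcal G|\}\ge e^{r\Phi(q,b)-o(r)}.$$
*If $b$ is an integer dividing $K$, there is such a protocol with equal subfiles and $\max\{N,|\mathcal G|\}\le e^{r\Phi(q,b)+o(r)}$.*

The lower bound weights the groups differently at different stages of the random ordering. To compare these stages, we first pass to a family on which reweighting hardly changes the entropy.

*Proof.* The upper bound follows from Section IV-A and Stirling's formula, or from Example 1 if $b=q$.

For the lower bound, take the random request and put $D=r-|T|$. If $u\in S$, then $D=1$. Otherwise
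$$\frac1{g-1}=\frac1{r-D}\ge\frac1r+\frac D{r(r-1)}.$$
Thus (2) gives $\mathbb E[D\mid u\notin S]\le\delta$, and so $\mathbb ED\le b/q\le1$.

Fix an integer $m\ge2$. Implied constants may depend on $m$ and $q$. Put $j_i=\lfloor ir/m\rfloor$ for $0\le i<m$. Call a set *large* if it has at least $j_{m-1}$ members. By Markov's inequality, $G$ is large with probability at least $1-m/r$.

*Step 1: profiles.* Let $P_i$ be the law of a $j_i$-sample from $G$, given that $G$ is large. Replace each entry independently, with probability $1/K$, by a uniform server. Call the resulting law $\tilde P_i$. Then $\tilde P_i\ge P_i/e$, and changing one entry of $x$ changes $\tilde P_i(x)$ by a factor of at most $K^2$.

For a large set $A$, let $\pi_i(A)$ be the mean of $-\log\tilde P_i$ over $j_i$-samples from $A$. The *profile* $(\pi_1(A),\dots,\pi_{m-1}(A))$ lies in $[0,2r\log K]^{m-1}$.

If $A'\subseteq A$ are large, a sample from $A$ becomes a sample from $A'$ when its entries outside $A'$ are replaced by random unused elements of $A'$. Hence $|\pi_i(A)-\pi_i(A')|\le2|A\setminus A'|\log K$. Comparing both $S$ and a large $G$ with $S+u$, we get
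$$|\pi_i(S)-\pi_i(G)|\le2(D+1)\log K.\tag{9}$$

*Step 2: choosing a family.* Partition $\mathbb R^{m-1}$ by a randomly shifted grid of cubes of side $\sqrt r$. By (9), for some shift, $G$ is large and its profile lies in the same cube as that of $S$ with probability $1-O(r^{-1/2}\log r)$. Fix this shift.

For a given cube, let $\mathcal C$ be the event that it contains the profile of $S$. Let $\mathcal C'$ be the event that $G$ is large and the cube contains its profile. Only $o(r^m)$ cubes are relevant. Therefore the cubes violating either of
$$\Pr[\mathcal C]\ge r^{-m},\qquad \Pr[\mathcal C\triangle\mathcal C']\le r^{-1/4}\Pr[\mathcal C]\tag{10}$$
contain the profile of $S$ with total probability $o(1)$. Since $D\ge0$, some cube satisfies (10) and
$$\mathbb E[D\mid\mathcal C]\le b/q+o(1).\tag{11}$$
Fix this cube. Let $(c_1,\dots,c_{m-1})$ be its centre, and put $c_0=0$.

Suppose $G$ is conditioned on any event $\mathcal E\subseteq\mathcal C'$ of probability at least $r^{-O(1)}$. The law $P'$ of a fresh $j_i$-sample from $G$ then satisfies $P'\le r^{O(1)}\tilde P_i$. Its relative entropy with respect to $\tilde P_i$ thus lies between $0$ and $O(\log r)$. It follows that
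$$H(P')=\mathbb E[\pi_i(G)\mid\mathcal E]+O(\log r)=c_i+O(\sqrt r).\tag{12}$$

*Step 3: entropy increments.* Fix $1\le i<m$ and put $j=j_i-1$. Draw a $j$-sample $X$ from $S$, independently of $(u,G)$ given $n$. Let $\mathcal E=\mathcal C'\cap\{X\subseteq T\}$. Given the request, $X$ meets $S\setminus T$ with probability at most $jD/r$. By (10) and (11),
$$\Pr[\mathcal E\mid\mathcal C]\ge1-\frac{bj}K-o(1)\ge\frac1m-o(1),\qquad\Pr[\mathcal C\mid\mathcal E]=1-O(r^{-1/4}).$$

Given $\mathcal C$, the server $u$ is uniform and independent of $X$. Conditioning further on $\mathcal E$ changes the law of $(X,u)$ by relative entropy at most $-\log\Pr[\mathcal E\mid\mathcal C]$. By the chain rule,
$$H(u\mid X,\mathcal E\cap\mathcal C)\ge\log K+\log\Pr[\mathcal E\mid\mathcal C].$$
Since $r^{-1/4}\log K\to0$, we obtain
$$H(u\mid X,\mathcal E)\ge\Pr[\mathcal C\mid\mathcal E]\,H(u\mid X,\mathcal E\cap\mathcal C)\ge\log(K-bj_i)-o(1).$$

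The placement is uniform, so given the request, each $j$-sample from $T$ occurs as $X$ with the same probability $1/(r)_j$. By symmetry, given $\mathcal E$ and $G$, the sequence $(X,u)$ is therefore a $j_i$-sample from $G$. Its entries are exchangeable, so the entropy of an entry given its predecessors is nonincreasing along the sequence. Applying (12) at $j_{i-1}$ and $j_i$ gives
$$c_i-c_{i-1}\ge(j_i-j_{i-1})\log(K-bj_i)-o(r).\tag{13}$$

*Step 4: counting.* We have $\Pr[u\in S\mid\mathcal C]=1/q$. By (10), we may apply (12) both to $\mathcal C'\cap\{u\in S\}$ and to $\mathcal C'\cap\{u\notin S\}$. On these events $G$ takes at most $N$ and $|\mathcal G|$ values respectively, and $g\le r+1$. Hence
$$\log\min\{N,|\mathcal G|\}\ge c_{m-1}-\log (r+1)_{j_{m-1}}-O(\sqrt r).$$
Now use (13) and the bound $\log(r+1)_{j_{m-1}}\le\sum_i(j_i-j_{i-1})\log(r+1-j_{i-1})$. We get
$$\frac1r\log\min\{N,|\mathcal G|\}\ge\frac1m\sum_{i=1}^{m-1}\log\frac{q-bi/m}{1-(i-1)/m}-o(1).$$
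Letting $r\to\infty$ and then $m\to\infty$ gives $\Phi(q,b)$. ∎

## V. Results and Discussion

### A. Numerical consequences

Reference [2] considers $K=50$, $r=10$, and quotes limits of 2000 and 16000 communicators for two MPI libraries. Under the assumptions of Theorem 1, gain 9 requires $4\cdot5^9=7{,}812{,}500$ groups. No change of design within that class meets either limit.

Table I evaluates Theorem 3 for $q=4$. More than half of the saving in the exponent comes from the last third of the unit of gain.

**Table I.** Optimal growth of both counts for uniform placements with $K=4r$.

| Load | Cluster size $b$ | Growth, up to $e^{o(r)}$ |
|---|---|---|
| $L_0$, as in [1] | 1 | $(256/27)^r\approx9.48^r$ |
| $L_{1/3}$ | 2 | $8^r$ |
| $L_{2/3}$ | 3 | $4^{4r/3}\approx6.35^r$ |
| $L_1$, as in [2] | 4 | $4^r$ |

### B. Caching arrays and induced matchings

A *placement delivery array* [4] is an $F\times K$ array of stars and integers with $Z$ stars in each column. Two equal integers must lie in different rows and columns, and the other two corners of their rectangle must be stars. If $M$ distinct integers occur, its rate is $M/F$.

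**Corollary 1.** *If $q>1$, $Z/F=1/q$, $M/F\le q-1$ and $K\ge64q^2$, then $F\ge q^{K/q-1}$.*

*Proof.* Treat each row as a subfile mapped by its starred columns. The columns containing a given integer form a group with chunk size $1/F$. Adding the chunk sizes of repeated groups gives a plan with $r=K/q$ and $\sum_G\gamma(G)=M/F$. Apply Theorem 2. ∎

When $q$ is an integer dividing $K$, the array of [4] attains this bound.

**Corollary 2.** *If the edges of an $n$-vertex graph can be partitioned into $t$ induced matchings of size $n/4$, then $t\le\max\{255,\ 2\log_2n+2\}$.*

*Proof.* Take the matchings as servers. Each vertex $v$ gives a subfile, mapped by the set $S_v$ of matchings that miss $v$. If $v$ is not isolated, it also gives a group $G_v=[t]\setminus S_v$ with chunk size $1/n$.

Let $vv'$ be an edge of matching $u$. No other matching covers both ends, because it would then contain this edge. Hence $G_{v'}-u\subseteq S_v$, and $u$ can receive subfile $v$ in $G_{v'}$. This is a plan with $r=t/2$, $q=2$ and $\sum_G\gamma(G)\le1$. For $t\ge256$, Theorem 2 gives $n\ge2^{t/2-1}$. ∎

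For $n\ge2^{127}$ this is the bound conjectured in [9, Section 5]. It is attained when $n$ is an even power of two [9, Corollary 3.2].

### C. Groups with a single sender

In Definition 1, every member of a group is also a receiver. Theorem 1 fails without this requirement.

**Example 2.** Take the generalized quadrangle of order $(2,4)$ [13]. It has 27 points and 45 lines, with three points on each line and five lines through each point. Two points share at most one line. A point outside a line is collinear with exactly one point of that line.

Replace each point by $h$ servers labelled by $\mathbb Z_h$. Over each line, create a subfile for every triple of servers, one per point, whose labels sum to zero. Thus $K=27h$, $r=3$ and $N=45h^2$. Requests within a line are served as in Example 1, using $45h^2(h-1)$ groups in total.

Write $\nu(x,S)$ for the values that $x$ needs from $S$. For each unordered pair of subfiles $S=\{v,x,x'\}$ and $S'=\{v,y,y'\}$ over different lines, let $v$ send
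$$\nu(x,S')\oplus\nu(y,S)\ \text{ to }x,y,\qquad \nu(x',S')\oplus\nu(y',S)\ \text{ to }x',y'.$$
The collinearity property shows that these $540h^3$ transmissions serve each remaining request exactly once. Each serves two requests, so the load is $L_1$.

This scheme uses $45h^2$ subfiles and $585h^3-45h^2$ groups of three servers. The SPC design uses $81h^2$ and $729h^3-81h^2$.

## VI. Conclusions

Among group-exchange protocols with uniform placement and groups of at most $r$ servers, the SPC design has the fewest groups and subfiles possible at its load. For equal subfiles and $r\ge64q$, irregularity cannot reduce the number of subfiles. Cluster designs connect it to the scheme of [1], with optimal exponents among uniform placements.

Several cases remain open. We have not removed the factor $e\sqrt r$ in Theorem 2 when $r<64q$. We do not know the optimal exponent for non-integer $b$, or for non-uniform placements at intermediate loads. Example 2 also invites the same questions for groups with a single sender.

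## Appendix

### Proof of Lemma 1

For $s\ge g-\theta$, the increment
$$\Delta_\theta(g,s)=\psi_\theta(g,s+1)-\psi_\theta(g,s)=\log\Big(1+\frac1{s+\theta}\Big)+\frac1g\sum_{j=0}^{g-1}\log\frac{s+1}{s+1-j}$$
is decreasing in $s$. We use Stirling's bounds
$$\sqrt{2\pi x}\,(x/e)^x\le\Gamma(x+1)\le e\sqrt x\,(x/e)^x\qquad(x\ge1).$$

*The bound on $\psi_1$.* We have $\psi_1(g,g-1)=(\log g!)/g$ and
$$\Delta_1(g,g-1)=\frac1g\log\frac{(g+1)^g}{g!}=\frac1g\sum_{i=1}^g i\log\Big(1+\frac1i\Big)\le1.$$
Thus $\psi_1(g,s)\le h(g)/g+s+1$, where $h(x)=\log\Gamma(x+1)-x^2$.

On $[0,\infty)$ we have $h''\le\pi^2/6-2<0$. The tangent at $r$ therefore gives
$$\frac{h(g)}g\le h'(r)+\frac{h(r)-rh'(r)}g,\qquad h(r)-rh'(r)\ge h(0)=0.$$
It follows that $\mathbb E[h(g)/g]\le h(r)/r$, and so $\mathbb E\psi_1\le1+\frac1r\log\Gamma(r+1)$. Stirling's upper bound gives the first claim.

*The bound on $\psi_0$.* Put
$$\Lambda=\tfrac32\log r-2,\qquad\lambda=1-\Lambda/r,\qquad\kappa=\lambda r-1.$$
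For $r\ge64$ we have $0<\Lambda\le0.6\sqrt r\le0.075r$. Hence $\lambda\ge0.925$ and $\kappa\ge0.9r$. We claim that
$$\psi_0(g,s)-\log g-\lambda(s-g)\le\frac{\kappa(g-r)^2}{rg}.\tag{14}$$
Adding $\log g\le\log r+g/r-1$ to (14) and rearranging gives
$$\psi_0(g,s)\le\log r+\lambda(s-r)+\kappa(r/g-1).$$
The second claim then follows by taking expectations. It remains to prove (14).

*Case 1: $s=g-1$.* Put $d=r-g$. By Stirling's upper bound, $g$ times the left side of (14) is at most
$$2+\log K-\tfrac12\log g-\frac{g\Lambda}r\le-0.15+\tfrac12\log\frac rg+\frac{\Lambda d}r.$$
Here we used $\log K\le2\log r-4.15$. Moreover, $\log(r/g)\le d/g\le d/r+d^2/r$. After subtracting $\kappa d^2/r$, we are left with at most
$$-0.15+\frac{(\Lambda+\frac12)d-(\kappa-\frac12)d^2}r\le-0.15+\frac{(\Lambda+\frac12)^2}{4r(\kappa-\frac12)}<0.$$

For the remaining cases, note that $\psi_0(g,g)=\log g$. When $s\ge g$, the left side of (14) is therefore $\sum_{i=g}^{s-1}(\Delta_0(g,i)-\lambda)$. Stirling's lower bound gives
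$$\Delta_0(g,g)-\lambda=\log\Big(1+\frac1g\Big)+\frac1g\log\frac{(g+1)^g}{(g+1)!}-\lambda\le\frac\Lambda r-\frac{\frac32\log(g+1)-1.1}g.\tag{15}$$
Put $g_0=r(1+0.9/\Lambda)$.

*Case 2: $s\ge g$ and $g\le g_0$.* The concave function $\frac32\log(x+1)-1.1-x\Lambda/r$ is nonnegative at $x=2$ and at $x=g_0$. Hence (15) is nonpositive for $2\le g\le g_0$. Also, $\Delta_0(1,1)=\log2<\lambda$. All summands are therefore nonpositive, and (14) holds.

*Case 3: $s\ge g>g_0$.* By (15), each summand is at most $\Lambda(g-r)/(rg)$. For $i\ge2g$ we have $\Delta_0(g,i)\le1/128+\log2<\lambda$, so at most $g$ summands are positive. The sum is thus at most $\Lambda(g-r)/r$. Finally, $\Lambda(\Lambda+0.9)\le0.43r\le0.9\kappa$, which gives
$$\Lambda\le\frac{0.9\kappa}{\Lambda+0.9}\le\frac{\kappa(g-r)}g.$$
This proves (14). ∎
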